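\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{problem}{Problem Statement}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{casestudy}{Case Study}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cs}{\mathcal{C}_{\rm S}}
\newcommand{\Cb}{\mathcal{C}_{\rm B}}
\newcommand{\ub}{\bar u}

\title{Open-Loop Backup Maneuvers: A Square-Root Law for\\ Weakly Actuated Integrable Hamiltonian Systems with Definite Twist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The open-loop version of output feedback backup control barrier functions certifies a state estimate when a single input signal carries the entire error ball safely into a backup set. We ask how large this ball can be when the signal and the horizon are chosen in the best possible way. We answer the question for smooth integrable Hamiltonian systems with definite twist, driven by Hamiltonian inputs that satisfy an excitation condition and have a small bound $\ub$. If the invariant torus through the estimate misses the backup set and is joined by safe tori to a torus in its interior, the largest tolerable error is of exact order $\sqrt{\ub}$, in any number of degrees of freedom. For every input, some state within $O(\sqrt{\ub})$ of the estimate stays near its initial torus forever. Conversely, a phase-locking input reaches the backup set in time $O(1/\ub)$ with an uncertainty tube of constant radius. In the same setting, the existing Gr\"onwall tube requires an error that is exponentially small in $1/\ub$ when the backup set is bounded, while a backup that keeps using measurements tolerates an error independent of $\ub$.
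\end{abstract}

\noindent\textit{Keywords:} Safety-Critical Control, Output Feedback, Hamiltonian Systems, Ensemble Control

\section{Introduction}

A safety filter must work with limited actuators and with imperfect knowledge of the state. Control barrier functions (CBFs) \cite{ames} have been adapted to each limitation. Backup CBFs handle input bounds by predicting a recovery maneuver \cite{gurriet}, and robust CBFs account for bounded estimation error \cite{agrawal,cosner,nanayakkara}. Van Wijk et al.\ \cite{source} recently treated the two together. Their open-loop method simulates the backup controller from the estimate, and checks that the simulated input would also recover every state in the error ball.

The two limitations interact. A weak actuator needs a long maneuver, and a long maneuver gives the error time to grow. For nonlinear systems, \cite{source} bounds this growth by Gr\"onwall's inequality and observes that the designer cannot influence the constants in the bound. Similar exponential bounds are used in \cite{ouyang} to certify open-loop inputs for Hamiltonian systems. These bounds are sufficient conditions, and they leave open how much accuracy an open-loop backup actually needs.

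Steering many states with one signal is the subject of ensemble control. Many results there concern a fixed dispersion in a parameter \cite{beauchard}, whereas here the copies are identical and the input itself changes their frequencies. For identical copies of certain mechanical systems, Kazandjian et al.\ \cite{kazandjian} show that unbounded inputs approximate every Hamiltonian diffeomorphism. With small inputs, the known mechanism is phase locking to a chirped drive, also called autoresonance \cite{mcmillan,fajans}. It is well understood for one degree of freedom \cite{neishtadt}, where the locked region has width of order $\sqrt{\ub}$, and it has been studied in physical models with several frequencies \cite{rokni}. That literature analyzes particular drives, so it does not exclude a longer or more elaborate input that does much better.

This paper determines the optimal order over all inputs and all horizons. We consider integrable Hamiltonian systems with definite twist and small Hamiltonian inputs that excite every action. For an estimate whose torus misses the backup set but can be joined to its interior by safe tori, we prove that the largest tolerable error lies between $c\sqrt{\ub}$ and $C\sqrt{\ub}$ (Theorem~\ref{thm:main}). The upper bound rests on a velocity estimate for action minimizers, of a kind that is standard in Aubry--Mather theory \cite{bernstein,mather,iturriaga}. Our contribution there is to use it as an obstruction to open-loop safety. The lower bound builds on autoresonance. Its main difficulty is that, with two or more degrees of freedom, the maneuver crosses a dense set of resonances, and we show that these crossings together amplify the error by only a bounded factor. To our knowledge, neither the obstruction to control nor this general construction has appeared before.

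Section~\ref{sec:prelim} recalls the open-loop method and Section~\ref{sec:problem} poses the problem. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:examples} treats a pendulum and the spacecraft of \cite{source}, which lies outside our class and obeys a linear law. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Output Feedback Backup Control Barrier Functions}

Consider the system
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\qquad u\in\U\triangleq\{u\in\R^m:\|u\|\le\ub\},
\end{equation}
with a safe set $\Cs$ and a backup set $\Cb\subseteq\Cs$. Norms are Euclidean. Replacing $\U$ by $\ub\,\U_0$, for a fixed polytope $\U_0$ with the origin in its interior, changes only the constants below. The controller knows an estimate $\hat x$ with $\|x-\hat x\|\le\delta$.

Given a backup controller $k_{\rm b}$ with values in $\U$, the open-loop method \cite[Sec.~4]{source} uses the estimated and true flows
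\begin{equation}\label{eq:flows}
\dot x_*=f(x_*)+g(x_*)k_{\rm b}(x_*),\quad x_*(0)=\hat x,
\qquad\qquad
\dot x=f(x)+g(x)k_{\rm b}(x_*).
\end{equation}
Here $t$ is the time since the start of the maneuver. A \emph{flow bound} is a function $\hat\delta$ such that $\|x(t)-x_*(t)\|\le\hat\delta(t)$ whenever $\|x(0)-\hat x\|\le\delta$. The estimate is certified if the tube of radius $\hat\delta$ around $x_*$ lies in $\Cs$ on $[0,T]$ and its last cross-section lies in $\Cb$. The general flow bound in \cite[Lem.~4]{source} is
\begin{equation}\label{eq:gronwall}
\hat\delta(t)=\delta\,{\rm e}^{(L_f+L_g\ub)t},
\end{equation}
where $L_f$ and $L_g$ are Lipschitz constants of $f$ and $g$.

\subsection{Persistent Excitation}

We will use a classical fact from adaptive control, and include its short proof.

\begin{lemma}[Contraction under Excitation \cite{anderson}]\label{lem:pe}
Suppose $\|B(t)\|\le b$ and $\int_0^\ell BB^\top dt\succeq\beta\,{\rm Id}$ with $\beta>0$. Along $\dot e=-BB^\top e$, the norm $\|e\|$ is nonincreasing and
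$\|e(\ell)\|^2\le\big(1-2\beta(1+b^2\ell)^{-2}\big)\|e(0)\|^2$.
\end{lemma}
\begin{proof}
We have $\frac{d}{dt}\|e\|^2=-2\|B^\top e\|^2$. Let $D=\int_0^\ell\|B^\top e\|^2dt$. Then $\|e(t)-e(0)\|\le b\sqrt{\ell D}$, and hence $\sqrt\beta\,\|e(0)\|\le\|B^\top e(0)\|_{L^2}\le(1+b^2\ell)\sqrt D$.
\end{proof}

\section{Problem Formulation}\label{sec:problem}

\subsection{Open-Loop Tolerance}

The certificate above is sound because both flows in \eqref{eq:flows} receive the same input. The next definition keeps this feature and leaves every other design choice free.

\begin{definition}[Open-Loop Tolerance]\label{def:tol}
A measurable input $u:[0,T]\to\U$ is an \emph{open-loop backup} for $(\hat x,\delta)$ if every solution of \eqref{eq:plant} with $\|x(0)-\hat x\|\le\delta$ stays in $\Cs$ on $[0,T]$ and has $x(T)\in\Cb$. The \emph{open-loop tolerance} $\delta^\star(\hat x,\ub)$ is the supremum of all $\delta$ for which an open-loop backup exists for some finite $T$. It is zero if there is no such $\delta$.
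\end{definition}

If the open-loop method certifies $\hat x$, then $k_{\rm b}(x_*(t))$ is an open-loop backup. Thus no backup controller, horizon or flow bound can certify $\hat x$ when $\delta>\delta^\star$.

\begin{problem}
Determine the order of $\delta^\star(\hat x,\ub)$ as $\ub\to0$, and construct a backup and a flow bound that attain it.
\end{problem}

\subsection{Integrable Systems}

We study conservative systems, for which the actuator must do all the work of recovery. Let $n=2d$ and $\T^d=\R^d/2\pi\mathbb Z^d$. Variables used as subscripts denote partial derivatives.

\begin{assumption}[Integrable Drift with Definite Twist]\label{as:twist}
An open subset of $\R^{2d}$ has smooth coordinates $(I,\theta)\in\D\times\T^d$, with $\D\subseteq\R^d$ open and connected, in which \eqref{eq:plant} has Hamiltonian $H_0(I)+u^\top G(I,\theta)$:
\begin{equation}\label{eq:aa}
\dot I=-G_\theta^\top u,\qquad \dot\theta=\Omega(I)+G_I^\top u,\qquad \Omega\triangleq\nabla H_0 .
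\end{equation}
The functions $H_0:\D\to\R$ and $G:\D\times\T^d\to\R^m$ are $C^\infty$, and the twist matrix $A\triangleq\nabla^2H_0$ is positive definite on $\D$ or negative definite on $\D$.
\end{assumption}

We identify this open subset with $\D\times\T^d$. Changing the signs of $I$ and of the Hamiltonian preserves the form \eqref{eq:aa} and reverses the sign of $A$. We may therefore take $A\succ0$ in the proofs.

\begin{assumption}[Excitation]\label{as:pe}
There are no $(I,\theta)\in\D\times\T^d$ and $\xi\ne0$ such that $G_\theta(I,\theta+\Omega(I)t)\,\xi=0$ for all $t\ge0$.
\end{assumption}

In words, along each free motion the inputs can affect every combination of the actions. This holds for fully actuated mechanical systems, where $G=-q$ and $q\in\R^d$ is the configuration. Indeed, $q_\theta\xi$ is the position component of a solution of the variational equation. If it vanishes identically, so does the velocity component, and then $\xi=0$.

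By compactness, for each compact $\K\subset\D$ there are $\ell,\beta>0$ such that
\begin{equation}\label{eq:pe}
\int_0^\ell (G_\theta^\top G_\theta)(I,\theta+\Omega(I)t)\,dt\succeq\beta\,{\rm Id}\qquad\text{on }\K\times\T^d .
\end{equation}
Assumption~\ref{as:pe} also gives $\Gamma(I)\triangleq\langle G_\theta^\top G_\theta\rangle\succ0$, where $\langle\cdot\rangle$ is the average over $\T^d$.

\begin{assumption}[Safe and Backup Sets]\label{as:sets}
The set $\Cs$ contains $\D\times\T^d$. The set $\Cb$ is closed and contains $\D_{\rm b}\times\T^d$ for a nonempty open set $\D_{\rm b}\subseteq\D$.
\end{assumption}

Below, $c$ and $C$ are positive constants that may change from line to line. They, and the constants in $O(\cdot)$, may depend on the system and on the sets named in each statement. They never depend on the input bound, on time, or on the estimate within the given compact set.

\section{Upper Bound: Limits of Open-Loop Backups}\label{sec:upper}

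\subsection{A State That Is Left Behind}

Over a long horizon, a small input can move any single state far. We show that it cannot move all the states in a ball of radius $C\sqrt{\ub}$.

\begin{theorem}[Every Input Leaves a State Behind]\label{thm:stuck}
Let Assumption~\ref{as:twist} hold and let $\K\subset\D$ be compact. There are $C,\ub_0>0$ with the following property. For every $\ub\le\ub_0$, every $(I_0,\theta_0)\in\K\times\T^d$ and every measurable $u:[0,\infty)\to\U$, system \eqref{eq:aa} has a solution with
\[
\theta(0)=\theta_0,\qquad \|I(t)-I_0\|\le C\sqrt{\ub}\quad\text{for all }t\ge0 .
\]
\end{theorem}
\begin{proof}
In the variables $J=I-I_0$ and $\psi=\theta-\Omega(I_0)t$, the Hamiltonian is $\frac12J^\top A(I_0)J+R(J)+u^\top G$, where $R$ is the cubic Taylor remainder of $H_0$. Let $\chi$ be smooth, equal to $1$ on the unit ball, and equal to $0$ outside the ball of radius $2$. Define
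\[
K(t,J,\psi)=\tfrac12J^\top A(I_0)J+\chi(J/r)\Big(R(J)+u(t)^\top G\big(I_0+J,\psi+\Omega(I_0)t\big)\Big).
\]
The Hessian of $\chi(J/r)R(J)$ is $O(r)$. Fix $r$ small and then $\ub_0$ small. There are then constants $a,b>0$ such that, on all of $\R^d\times\T^d$,
\begin{gather}
a\,{\rm Id}\preceq K_{JJ}\preceq b\,{\rm Id},\qquad
\tfrac a2\|J\|^2-C\ub\le K\le\tfrac b2\|J\|^2+C\ub,\notag\\
\|K_\psi\|\le C\ub,\qquad \|K_J\|\ge a\|J\|-C\ub .\label{eq:Kb}
\end{gather}
The Legendre transform $L(t,\psi,v)=\max_J\,(v^\top J-K)$ is measurable in $t$, smooth in $(\psi,v)$ and convex in $v$. It satisfies $\|L_\psi\|\le C\ub$, $\|L_v\|\le C(1+\|v\|)$ and
\begin{equation}\label{eq:Lb}
\tfrac1{2b}\|v\|^2-C\ub\le L\le\tfrac1{2a}\|v\|^2+C\ub .
\end{equation}

Put $t_0=\ub^{-1/2}$ and let $T\ge t_0$. By the direct method, $\int_0^TL(t,\psi,\dot\psi)\,dt$ has a minimizer among $H^1$ curves $\psi:[0,T]\to\T^d$ with $\psi(0)=\theta_0$. The bounds on $L_\psi$ and $L_v$ justify the Euler--Lagrange equation. Hence $J=L_v(t,\psi,\dot\psi)$ has an absolutely continuous representative, and $\dot J=-K_\psi$, $\dot\psi=K_J$ almost everywhere.

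Take any window $[t_1,t_1+t_0]\subseteq[0,T]$. On this window, replace $\psi$ by a shortest constant-speed path in $\T^d$ with the same endpoints. Its speed is at most $\pi\sqrt d/t_0=\pi\sqrt{d\ub}$. Minimality and \eqref{eq:Lb} give
\begin{equation}\label{eq:window}
\frac1{t_0}\int_{t_1}^{t_1+t_0}\|\dot\psi\|^2dt\le C\ub .
\end{equation}
By \eqref{eq:Kb}, we have $\|J\|\le C\sqrt{\ub}$ at some time in the window, and $J$ varies by at most $C\ub t_0=C\sqrt{\ub}$ across it. The windows cover $[0,T]$, so $\|J\|\le C\sqrt{\ub}$ on $[0,T]$ with $C$ independent of $T$ and $u$.

Decrease $\ub_0$ so that $C\sqrt{\ub_0}<r$. The cutoff is then inactive along the minimizer, which therefore solves \eqref{eq:aa}. Finally, let $T\to\infty$ along a sequence for which $J(0)$ converges. By continuous dependence on initial data, the limiting solution satisfies the bound for all $t\ge0$.
\end{proof}

\begin{remark}[Role of the Hypotheses]
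Twist is needed. The harmonic oscillator $\ddot q=-q+u$ moves the error ball rigidly, so its tolerance for concentric discs $\Cb\subset\Cs$ stays bounded below as $\ub\to0$. Integrability can be weakened. For a single torus $I=I_0$, it suffices that the drift Hamiltonian equals $\omega^\top J+\frac12J^\top A(\theta)J+O(\|J\|^3)$ with $A(\theta)\succ0$, as near a KAM torus. The only change in the proof is that $\|\dot J\|\le C(\ub+\|J\|^2)$, and by \eqref{eq:window} this still integrates to $O(\sqrt{\ub})$ over a window.
\end{remark}

\subsection{Comparison with Closed-Loop Backups}

The second method of \cite{source} lets the estimator keep running during the maneuver. Backups of that kind are not subject to the obstruction.

\begin{proposition}[Closed-Loop Tolerance]\label{prop:closed}
Let Assumptions~\ref{as:twist}--\ref{as:sets} hold and fix $\hat x(0)\in\D\times\T^d$. There is $\delta_0>0$ such that, for all small $\ub$, a feedback $u=k(t,\hat x(t))\in\U$ keeps $x$ in $\Cs$ and brings it to $\Cb$ in time $O(1/\ub)$, provided that $\|x(t)-\hat x(t)\|\le\delta_0$ throughout.
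\end{proposition}
\begin{proof}
Let $\hat I$ be the action of $\hat x$. Choose a smooth path $\gamma:[0,1]\to\D$ from $\hat I(0)$ to a point of $\D_{\rm b}$. Choose $r>0$ so that the closed $3r$-neighborhoods of the path and of $\gamma(1)$ lie in $\D$ and $\D_{\rm b}$, respectively. For $t\le1/(\alpha\varepsilon)$, set
\[
u=\varepsilon\,G_\theta(\hat x)\big(\hat I-\gamma(\alpha\varepsilon t)\big),\qquad e=I-\gamma(\alpha\varepsilon t).
\]
While $\|e\|\le2r$, we have $u=O(\varepsilon)$ and $\dot e=-\varepsilon G_\theta^\top G_\theta e+O(\varepsilon(\delta_0+\alpha))$. Over a time $\ell$ the state stays within $O(\varepsilon)$ of a free motion, so \eqref{eq:pe} yields
\[
\|e(t+\ell)\|^2\le(1-2\varepsilon\beta)\|e(t)\|^2+C\varepsilon(\delta_0+\alpha+\varepsilon).
\]
Fix $\delta_0$ and $\alpha$ small. For all small $\varepsilon$, induction gives $\|e\|\le r$ at multiples of $\ell$ and $\|e\|<2r$ in between. Taking $\varepsilon=c\ub$ makes the input admissible.
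\end{proof}

\section{Lower Bound: Phase-Locking Backups}\label{sec:lower}

We now design an input under which nearby states oscillate around the estimated flow instead of drifting away from it. Errors are measured by
\[
\rho_\eta(x,x')\triangleq{\rm dist}_{\T^d}(\theta,\theta')+\|I-I'\|/\eta,
\]
where $\eta$ will be of order $\sqrt{\ub}$.

\subsection{Flow Bounds Along a Frequency Segment}

On any open ball $\D_0\subseteq\D$, the map $\Omega$ is a diffeomorphism onto its image. With $\omega=\Omega(I)$ as a coordinate, \eqref{eq:aa} reads
\begin{equation}\label{eq:freq}
\dot\omega=B(\omega,\theta)u,\qquad\dot\theta=\omega+N(\omega,\theta)u,\qquad B\triangleq-AG_\theta^\top,\quad N\triangleq G_I^\top .
\end{equation}
Call $v\in\R^d$ \emph{Diophantine} if $\inf_{k\in\mathbb Z^d\setminus\{0\}}\|k\|^{d}\,|k^\top v|>0$. Almost every vector is Diophantine. We impose this condition on the direction of travel only, so the frequencies along the way may be resonant.

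\begin{lemma}[Transport Along a Segment]\label{lem:segment}
Let Assumptions~\ref{as:twist} and~\ref{as:pe} hold, let $v$ be Diophantine, and let $\mathcal W$ be compact with $\mathcal W+[0,1]v\subset\Omega(\D_0)$. There are $c,C,\eta_0>0$, depending also on $v$, such that for every $\eta\le\eta_0$ and $\hat x=(\omega_0,\theta_0)\in\mathcal W\times\T^d$, some input on $[0,\eta^{-2}]$ with $\|u\|\le C\eta^2$ has the following properties.
\begin{enumerate}
\item[(i)] The solution $x_*$ from $\hat x$ satisfies $\|\omega_*(t)-\omega_0-\eta^2tv\|\le C\eta$.
\item[(ii)] Every solution $x$ driven by the same input satisfies, on the whole interval,
\begin{equation}\label{eq:lock}
\rho_\eta(x(0),\hat x)\le c\quad\Longrightarrow\quad\rho_\eta(x(t),x_*(t))\le C\rho_\eta(x(0),\hat x).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Introduce the slow times $\sigma=\eta t\in[0,1/\eta]$ and $s=\eta\sigma\in[0,1]$. A prime denotes $d/d\sigma$. Let $\bar\omega=\omega_0+sv$ and $\bar\theta=\theta_0+\int_0^t\bar\omega\,dt$, and write
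\[
\omega=\bar\omega+\eta P,\qquad\theta=\bar\theta+\psi,\qquad u=\eta^2\big(U(s,\bar\theta)+w\big),
\]
with $\psi\in\R^d$. The main part of the input is
\begin{equation}\label{eq:U}
U(s,\vartheta)\triangleq-G-G_\theta\,\Gamma^{-1}A^{-1}v,
\end{equation}
evaluated at $(\bar\omega(s),\vartheta)$. The correction $w$ is chosen in Step~3. System \eqref{eq:freq} becomes
\begin{equation}\label{eq:scaled}
\psi'=P+\eta N\,(U+w),\qquad P'=B\,(U+w)-v,
\end{equation}
with $B$ and $N$ evaluated at $(\bar\omega+\eta P,\bar\theta+\psi)$. Expand the leading force in a Fourier series:
\[
F(s,\vartheta,\psi)\triangleq B(\bar\omega,\vartheta+\psi)U(s,\vartheta)-v=\sum_{k\in\mathbb Z^d}F_k(s,\psi)\,{\rm e}^{{\rm i}k^\top\vartheta}.
\]
The coefficients $F_k$ and their derivatives decay faster than any power of $\|k\|$, uniformly in $(s,\psi,\omega_0)$.

\smallskip\noindent\emph{Step 1: The mean force has a potential well.}
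We have $F_0=-AW_\psi$, where
\[
W(s,\psi)\triangleq\big\langle\big(G(\bar\omega,\cdot+\psi)-G(\bar\omega,\cdot)\big)^\top U(s,\cdot)\big\rangle+\psi^\top A^{-1}v .
\]
Integration by parts on $\T^d$ gives
\[
\langle G_{\theta_i}^\top G\rangle=0,\qquad
\langle G_{\theta_i\theta_j}^\top G\rangle=-\Gamma_{ij},\qquad
\langle G_{\theta_i\theta_j}^\top G_{\theta_l}\rangle=0 .
\]
The last average vanishes because it equals both $\langle G^\top G_{\theta_i\theta_j\theta_l}\rangle$ and its negative. With \eqref{eq:U}, it follows that for all $s$,
\begin{equation}\label{eq:well}
W(s,0)=0,\qquad W_\psi(s,0)=0,\qquad W_{\psi\psi}(s,0)=\Gamma\succ0 .
\end{equation}

\smallskip\noindent\emph{Step 2: The resonances have an integrable effect.}
The $k$th harmonic has frequency $\nu_k=k^\top\bar\theta'=k^\top\bar\omega/\eta$. This is affine in $\sigma$, with slope $k^\top v$. For a constant $\Lambda\ge1$, put $\lambda_k=(\Lambda^2+\nu_k^2)^{-1}$ and
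\[
\mu(\sigma)\triangleq\eta+\mathbf 1_{[0,1]}(\sigma)+\sum_{k\ne0}\|k\|^{-2d-1}\lambda_k(\sigma).
\]
Since $\int_\R\lambda_k\,d\sigma\le\pi/|k^\top v|\le C\|k\|^d$, we have
\begin{equation}\label{eq:mu}
\mu\le C,\qquad\int_0^{1/\eta}\mu\,d\sigma\le C .
\end{equation}
As in Kapitza's method \cite[\S30]{landau}, we integrate the oscillating force twice, here with regularized denominators. Fix a smooth function $\chi(\sigma)\in[0,1]$ that vanishes near $0$ and equals $1$ for $\sigma\ge1$. Define the real function
\[
\Xi(\sigma,\psi)\triangleq-\chi(\sigma)\sum_{k\ne0}\lambda_k(\sigma)F_k(\eta\sigma,\psi)\,{\rm e}^{{\rm i}k^\top\bar\theta}.
\]
Direct differentiation gives $|\lambda_k'|+|\nu_k\lambda_k'|+|\lambda_k''|\le C\|k\|^2\lambda_k$. Moreover, $|\nu_k|\lambda_k\le1$ and $\nu_k^2\lambda_k=1-\Lambda^2\lambda_k$. Therefore
\[
\big(\lambda_k{\rm e}^{{\rm i}k^\top\bar\theta}\big)'=O(\|k\|^2),\qquad
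\big(\lambda_k{\rm e}^{{\rm i}k^\top\bar\theta}\big)''=-{\rm e}^{{\rm i}k^\top\bar\theta}+O\big((\Lambda^2+\|k\|^2)\lambda_k\big).
\]
Since $\lambda_k\le\Lambda^{-2}$, we can fix $\Lambda$, independently of $\eta$, so that $\|\Xi_\psi\|\le\frac12$. A $\sigma$-derivative that falls on $F_k$ produces a factor $\eta$. Terms containing $1-\chi$ or a derivative of $\chi$ are bounded and supported in $[0,1]$. Summing over $k$, we obtain
\begin{equation}\label{eq:Xi}
\Xi=O(\mu),\qquad\Xi_\sigma=O(1),\qquad\Xi_{\sigma\sigma}=F(s,\bar\theta,\psi)-F_0(s,\psi)+O(\mu).
\end{equation}
These estimates are uniform in $\psi$ and remain valid after up to three $\psi$-derivatives.

\smallskip\noindent\emph{Step 3: An integrable correction keeps the estimated flow in the well.}
Let $(\psi_*,P_*)$ be the solution of \eqref{eq:scaled} that starts at $(0,0)$. We make it track $\psi^\circ=\Xi(\sigma,0)$ and $P^\circ=\Xi_\sigma(\sigma,0)$. Set
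\[
a=\psi_*-\psi^\circ,\qquad e=a+P_*-P^\circ,\qquad B^\circ=B(\bar\omega,\bar\theta+\psi^\circ),\qquad w=-\eta^{-1}B^{\circ\top}e .
\]
This feedback acts on the simulated state and uses no measurement. Note that $a(0)=e(0)=0$.

Consider a maximal interval on which $\|a\|+\|e\|\le\sqrt\eta$. There $P_*=O(1)$, and the matrix $B$ in \eqref{eq:scaled} differs from $B^\circ$ by $O(\eta+\|a\|)$. By \eqref{eq:Xi} and $F_0(s,0)=0$, we also have $B^\circ U-v=F(s,\bar\theta,\psi^\circ)=(P^\circ)'+O(\mu)$. Hence
\begin{equation}\label{eq:ae}
\begin{gathered}
a'=-a+O(\eta+\|e\|),\qquad e'=-\eta^{-1}B^\circ B^{\circ\top}e+R,\\
\|R\|\le C\big(\mu+\|a\|+\|e\|+\|a\|\|e\|/\eta\big).
\end{gathered}
\end{equation}
Over any $t$-interval of length $\ell$, the curve $(\bar\omega,\bar\theta+\psi^\circ)$ is within $O(\eta)$ of a free motion, because $d\psi^\circ/dt=\eta P^\circ$. By \eqref{eq:pe} and the invertibility of $A$, Lemma~\ref{lem:pe} applies to $B^\circ$ on each such interval, with uniform constants for small $\eta$. Variation of constants gives
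\begin{equation}\label{eq:conv}
\|e(\sigma)\|\le C\int_0^\sigma{\rm e}^{-c(\sigma-\tilde\sigma)/\eta}\,\|R(\tilde\sigma)\|\,d\tilde\sigma .
\end{equation}
On our interval $R=O(1)$. Thus $e=O(\eta)$, and then $a=O(\eta)$ by \eqref{eq:ae}. For small $\eta$ this strictly improves the bound $\sqrt\eta$, so the interval is all of $[0,1/\eta]$. Returning to \eqref{eq:ae}, we find $R=O(\mu)$. Integrating \eqref{eq:conv} and using \eqref{eq:mu}, we conclude that
\begin{equation}\label{eq:w}
w=O(1),\qquad\int_0^{1/\eta}\|w\|\,d\sigma\le C,\qquad\psi_*=O(\mu),\qquad P_*=P^\circ+O(\eta).
\end{equation}
This proves the input bound and (i).

\smallskip\noindent\emph{Step 4: Nearby states remain locked.}
From now on, $w$ is the fixed function of time produced by Step~3. Change variables to $z=(\varphi,Q)$, where
\[
\varphi=\psi-\Xi(\sigma,\psi),\qquad Q=({\rm Id}+\Xi_\psi)P-\Xi_\sigma .
\]
Since $\|\Xi_\psi\|\le\frac12$, this is a diffeomorphism of $\R^{2d}$. It and its inverse are uniformly bounded in $C^1$ on bounded sets. Using \eqref{eq:scaled} and \eqref{eq:Xi}, we compute
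\begin{align*}
\varphi'&=({\rm Id}-\Xi_\psi)\psi'-\Xi_\sigma=Q+O(\mu),\\
Q'&=P'-\Xi_{\sigma\sigma}+\Xi_\psi P'+\Xi_{\psi\psi}[\psi',P]+\Xi_{\sigma\psi}(P-\psi')\\
&=F_0(s,\varphi)+O(\mu+\|w\|).
\end{align*}
Here $P-\psi'=O(\eta)$, and both remainder estimates hold in $C^1$ with respect to $z$ on bounded sets. Thus
\[
z'=X(s,z)+Y(\sigma,z),\qquad X(s,z)\triangleq\big(Q,\,-AW_\psi(s,\varphi)\big),
\]
where $Y(\sigma,\cdot)$ has Lipschitz constant $O(\mu+\|w\|)$ on bounded sets. By \eqref{eq:Xi} and \eqref{eq:w}, the estimated flow satisfies $z_*=O(\mu)$.

Let $z$ be another solution and let $\Delta=(\Delta_1,\Delta_2)=z-z_*$. We have $X(s,0)=0$, and $X$ has bounded second derivatives in $z$. Therefore $X(s,z)-X(s,z_*)=X(s,\Delta)+O(\|z_*\|\|\Delta\|)$. While $\|\Delta\|\le1$, it follows that
\[
\Delta'=X(s,\Delta)+O\big((\mu+\|w\|)\|\Delta\|\big).
\]
For fixed $s$, the field $X$ conserves $E(s,\Delta)=\frac12\Delta_2^\top A^{-1}\Delta_2+W(s,\Delta_1)$. By \eqref{eq:well} and $A\succ0$, on a fixed small ball $E$ is comparable to $\|\Delta\|^2$, with $E_\Delta=O(\|\Delta\|)$ and $E_s=O(\|\Delta\|^2)$. Since $s'=\eta\le\mu$, on this ball
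\[
E'\le C(\mu+\|w\|)E .
\]
By \eqref{eq:mu} and \eqref{eq:w}, the coefficient has a bounded integral. If $\|\Delta(0)\|$ is below a fixed constant, then $\Delta$ never leaves the ball and $\|\Delta(\sigma)\|\le C\|\Delta(0)\|$. Undoing the changes of variables gives (ii).
\end{proof}

\subsection{The Square-Root Law}

Joining finitely many segments gives a complete backup maneuver.

\begin{theorem}[A Flow Bound That Does Not Grow]\label{thm:tube}
Let Assumptions~\ref{as:twist}--\ref{as:sets} hold and let $\K\subset\D$ be compact. There are compact sets $\K'\subset\D$ and $\K_{\rm b}\subset\D_{\rm b}$ and constants $c,C,\ub_0>0$ with the following property. For every $\ub\le\ub_0$ and $\hat x\in\K\times\T^d$, there is an input $u:[0,T]\to\U$ with $T\le C/\ub$ under which the solution $x_*$ from $\hat x$ stays in $\K'\times\T^d$ and ends in $\K_{\rm b}\times\T^d$. Under the same input, if $\|x(0)-\hat x\|\le\delta\le c\sqrt{\ub}$, then for all $t\in[0,T]$,
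\begin{equation}\label{eq:tube}
\|I(t)-I_*(t)\|\le C\delta,\qquad\|x(t)-x_*(t)\|\le C\delta/\sqrt{\ub}.
\end{equation}
\end{theorem}
\begin{proof}
Fix $I_0\in\K$. Since $\D$ is connected and $\Omega$ is a local diffeomorphism, there is a chain $I_0,\dots,I_M$ with $I_M\in\D_{\rm b}$ in which each pair $I_{j-1},I_j$ lies in an open ball $\D_j\subseteq\D$, and the segment from $\Omega(I_{j-1})$ to $\Omega(I_j)$ lies in $\Omega(\D_j)$. These conditions are open. Perturbing $I_1,\dots,I_M$ in turn, we make each $v_j=\Omega(I_j)-\Omega(I_{j-1})$ Diophantine.

The same vectors $v_j$ lead into a compact subset of $\D_{\rm b}$ from every action in a small compact neighborhood of $I_0$, even with an error $O(\eta)$ on each segment. Apply Lemma~\ref{lem:segment} $M$ times, starting each segment at the state where $x_*$ ended the previous one. The concatenated input has $\|u\|\le C\eta^2$, lasts $M\eta^{-2}$, and satisfies \eqref{eq:lock} with new constants.

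Finitely many such neighborhoods cover $\K$, so the constants are uniform. Take $\eta=\sqrt{\ub/C}$. Since $\rho_\eta(x(0),\hat x)=O(\delta/\eta)$, estimate \eqref{eq:lock} gives \eqref{eq:tube}.
\end{proof}

The two bounds now match, which solves the problem of Section~\ref{sec:problem}.

\begin{theorem}[Square-Root Law]\label{thm:main}
Let Assumptions~\ref{as:twist}--\ref{as:sets} hold, and let $\K\subset\D$ be compact with $\K\times\T^d$ disjoint from $\Cb$. There are $c,C,\ub_0>0$ such that
\[
c\sqrt{\ub}\;\le\;\delta^\star(\hat x,\ub)\;\le\;C\sqrt{\ub}\qquad\text{for all }\hat x\in\K\times\T^d,\quad0<\ub\le\ub_0 .
\]
The lower bound is certified by a tube of constant radius over a horizon $T\le C/\ub$. Every open-loop backup has $T\ge c/\ub$.
\end{theorem}
\begin{proof}
Since $\Cb$ is closed, it misses every torus whose action is within some fixed distance $r>0$ of $\K$. Extend any candidate input by zero after $T$. For small $\ub$, the solution in Theorem~\ref{thm:stuck} starts within $C\sqrt{\ub}$ of $\hat x$ and never enters $\Cb$. This proves the upper bound. Also, $\dot I=O(\ub)$ near $\K$, so reaching $\Cb$ takes time at least $c/\ub$.

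The compact sets $\K'\times\T^d$ and $\K_{\rm b}\times\T^d$ of Theorem~\ref{thm:tube} lie in the interiors of $\Cs$ and $\Cb$. If $\delta\le c\sqrt{\ub}$ with $c$ small, the tube in \eqref{eq:tube} therefore lies in $\Cs$ and ends in $\Cb$. This proves the lower bound.
\end{proof}

\begin{remark}[Comparison of Certificates]
If $\Cb$ is bounded, the tube \eqref{eq:gronwall} fits into it at a time $T\ge c/\ub$ only when $\delta\le C{\rm e}^{-cL_f/\ub}$. Theorem~\ref{thm:main} raises the certifiable error to order $\sqrt{\ub}$. Any further gain in order requires measurements during the maneuver, as in Proposition~\ref{prop:closed}. By \eqref{eq:lock}, only the actions need accuracy $\sqrt{\ub}$. For the angles, a small fixed accuracy is enough.
\end{remark}

\subsection{Static Backup Controllers}

The input of Theorem~\ref{thm:tube} is a time-varying feedback of the estimated flow. With one degree of freedom, a static controller as in \eqref{eq:flows} suffices, and a sign condition guarantees locking.

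\begin{proposition}[Locking Condition for $d=1$]\label{prop:static}
Let Assumption~\ref{as:twist} hold with $d=1$, and let $k_{\rm b}=\eta^2U(I,\theta)$ with $U$ smooth. Suppose that on a compact interval $\K\subset\D$,
\[
\Omega\ne0,\qquad\kappa\triangleq A\,\langle G_{\theta\theta}^\top U\rangle>0 .
\]
For each $S>0$ there are $c,C,\eta_0>0$ such that, for $\eta\le\eta_0$, the flows \eqref{eq:flows} satisfy \eqref{eq:lock} as long as $t\le S\eta^{-2}$ and the action of $x_*$ remains in $\K$.
\end{proposition}
\begin{proof}
Use \eqref{eq:freq} with $\sigma=\eta t$, $\psi=\theta-\theta_*$, $P=(\omega-\omega_*)/\eta$ and $z=(\psi,P)$. For $\|z\|\le1$,
\[
\psi'=P+O(\eta\|z\|),\qquad P'=F(\omega_*,\theta_*,\psi)+O(\eta\|z\|),
\]
where $F(\omega,\vartheta,\psi)=\big(B(\omega,\vartheta+\psi)-B(\omega,\vartheta)\big)U(\omega,\vartheta)$. Its mean over $\vartheta$ is $F_0=-\kappa\psi+O(\psi^2)$. Let $Z$ be the zero-mean solution of $\omega Z_\vartheta=F-F_0$. It vanishes at $\psi=0$. Put $Q=P-\eta Z(\omega_*,\theta_*,\psi)$. Since $\theta_*'=\omega_*/\eta+O(\eta)$ and $\omega_*'=O(\eta)$,
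\[
\psi'=Q+O(\eta\|z\|),\qquad Q'=F_0(\omega_*,\psi)+O(\eta\|z\|).
\]
The function $E=\frac12Q^2-\int_0^\psi F_0(\omega_*,y)\,dy$ is comparable to $\|z\|^2$ on a fixed small ball, where it satisfies $E'\le C\eta E$. Since $\sigma\le S/\eta$, it grows by a factor of at most ${\rm e}^{CS}$.
\end{proof}

For $U=-{\rm sign}(A)\,G\pm G_\theta$ we obtain $\kappa=|A|\Gamma$, which is positive under Assumption~\ref{as:pe}. By single-frequency averaging \cite[\S52]{arnold}, the action of $x_*$ follows $\dot I=\mp\eta^2\Gamma(I)$ to within $O(\eta^2)$ over times $O(\eta^{-2})$. Choose the sign that points toward $\D_{\rm b}$ and take $\eta^2=c\ub$. When $d=1$ and $\Omega$ does not vanish, this static controller attains the optimal order in Theorem~\ref{thm:main}.

\section{Examples}\label{sec:examples}

\begin{casestudy}[Pendulum]
Consider $\ddot q=-\sin q+u$ with $|q|<\pi$ and energy $\mathcal E=\frac12\dot q^2+1-\cos q$. Let $\Cs=\{\mathcal E\le E_{\rm S}\}$ and $\Cb=\{\mathcal E\le E_{\rm B}\}$, where $0<E_{\rm B}<E_{\rm S}<2$. The period has positive derivative with respect to the energy, so $A<0$. Since $G=-q$, Assumptions~\ref{as:twist}--\ref{as:sets} hold on $\{0<\mathcal E<E_{\rm S}\}$. Thus $\delta^\star$ has order $\sqrt{\ub}$ at every estimate with $E_{\rm B}<\mathcal E<E_{\rm S}$.

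The controller $k_{\rm b}=-\frac{\ub}{6}(q+\dot q)$ respects the input bound on $\Cs$ and attains this order. Indeed, $U=-q-\Omega q_\theta$ gives the mean drift $-\langle G_\theta U\rangle=-\Omega\langle q_\theta^2\rangle<0$ and the coefficient $\kappa=-A\langle q_\theta^2\rangle>0$. The damping term removes energy and contributes nothing to $\kappa$. The position term does no work on average and provides the locking.

The obstruction cannot be detected by asking whether a generic finite sample of the error ball can be recovered. Take any $M$ states with distinct energies in $(0,E_{\rm S})$. Together they form one system of the form \eqref{eq:aa}, with $d=M$, $m=1$ and $G=-\sum_iq_i$. Its action domain is the convex set of ordered actions, and its twist is negative definite. To check Assumption~\ref{as:pe}, suppose $\sum_i\xi_i\dot q_i(t)/\Omega_i\equiv0$ with $\xi\ne0$, and take the slowest pendulum with $\xi_i\ne0$. Its fundamental harmonic is nonzero, because $\dot q_i$ is positive on one half period and negative on the other. No faster pendulum contains that frequency, which is a contradiction.

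By Theorem~\ref{thm:tube}, for every $\ub>0$ a single admissible input brings all $M$ states safely to $\Cb$. For small $\ub$, however, no input does so for a ball of radius larger than $C\sqrt{\ub}$.
\end{casestudy}

\begin{casestudy}[Axisymmetric Spacecraft]
The spacecraft in \cite[Sec.~6]{source} has inertia $\mathbf J={\rm diag}(J_1,J_2,J_2)$ with $J_1\ne J_2$. Its angular velocity $x\in\R^3$ does not satisfy Assumption~\ref{as:twist}, and the exponent turns out to be different. With $\zeta=x_2+{\rm i}x_3$ and $k=(J_1-J_2)/J_2$, Euler's equations are
\[
\dot x_1=u_1/J_1,\qquad\dot\zeta={\rm i}kx_1\zeta+(u_2+{\rm i}u_3)/J_2 .
\]
Let $\Cs$ be a ball about the origin, and let $\Cb$ be a neighborhood of the origin contained in $\{|\zeta|\le r\}$. Take $\hat x$ in the interior of $\Cs$ with $|\hat\zeta|>r$. The axial error $e=x_1-x_{*1}$ is constant under every input. Hence
\begin{equation}\label{eq:zeta}
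|\zeta(t)|=\Big|\zeta(0)+\int_0^t{\rm e}^{-{\rm i}kes}\,\tilde u(s)\,ds\Big|,\qquad
\tilde u(s)\triangleq\frac{u_2+{\rm i}u_3}{J_2}\,{\rm e}^{-{\rm i}k\int_0^sx_{*1}} .
\end{equation}

Suppose $u$ is an open-loop backup. For $\zeta(0)=\hat\zeta$ and $t=T$, the complex number in \eqref{eq:zeta} has modulus at most $r$ whenever $|e|\le\delta$. Averaging it against the triangular probability density on $[-\delta,\delta]$ gives
\[
|\hat\zeta|-r\le\frac{\ub}{J_2}\int_0^\infty\Big(\frac{\sin(k\delta s/2)}{k\delta s/2}\Big)^2ds=\frac{\pi\ub}{|J_1-J_2|\,\delta}.
\]
Conversely, let $T=\|\mathbf J\hat x\|/\ub$, and choose the admissible input with $u_1=-J_1\hat x_1/T$ and $\tilde u=-\hat\zeta/T$. Every state in the error ball then satisfies
\[
|x_1(t)|\le(1-t/T)|\hat x_1|+\delta,\qquad|\zeta(t)|\le(1-t/T)|\hat\zeta|+\delta+\tfrac12|k||\hat\zeta|\,\delta T .
\]
This is an open-loop backup once $\delta$ and $\delta T$ are small. For small $\ub$, we conclude that
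\[
c\,\ub\;\le\;\delta^\star(\hat x,\ub)\;\le\;\frac{\pi\,\ub}{|J_1-J_2|\,(|\hat\zeta|-r)} .
\]
The law is linear because no torque changes the spread of the precession frequencies, so phase locking is unavailable.
\end{casestudy}

\section{Conclusion}\label{sec:conclusion}

Under Assumptions~\ref{as:twist}--\ref{as:sets}, an open-loop backup with a small input bound $\ub$ tolerates an estimation error of exact order $\sqrt{\ub}$ on tori that miss the backup set. A phase-locking input removes the exponential growth of the tube, and no input or horizon improves the order further. Our constants are not explicit. Other open questions are the case of indefinite twist, and whether a static backup controller attains the optimal order when $d\ge2$.

\end{document}
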